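# Energy or Universality: A Dichotomy for Modern Hopfield Networks with Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

The modern Hopfield network explains attention as the descent of an energy, provided that its two memory matrices are tied. Masumura and Taki obtained a new layer, modern Hopfield attention (MHA), by keeping the hidden state of this network and untying the matrices. They asked what becomes of the energy. We answer this question for retrieval from a fixed context. Let $M$ be the product of the score matrix and the value matrix of a head, with rank $r\ge5$. If $M$ is symmetric, the continuous network has an explicit energy for every context. In every other case the head is *universal*: through the choice of context alone, it approximates any orientation-preserving diffeomorphism of $\mathbb R^{r-2}$ as a return map. For the MHA layer the same alternative holds in dimension $r$, with an energy exactly when $M$ is symmetric positive semidefinite. Thus no head has behavior intermediate between that of an associative memory and that of an arbitrary dynamical system. The result also shows that the adiabatic approximation is singular. Some heads send all queries to one point in this approximation, whatever the context, yet are universal for every positive hidden time constant.

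## 1 Introduction

Hopfield networks work as associative memories because symmetric couplings give them an energy [1, 2]. The same principle underlies the correspondence between modern continuous Hopfield networks (MCHNs) and attention [3, 4]. That correspondence rests on two assumptions. The hidden neurons relax instantly, which is the adiabatic limit, and keys are tied to values.

Masumura and Taki [5] removed both assumptions. The hidden neurons then become a moving average of attention scores across layers. The resulting MHA layer improves several Transformers and reduces token uniformity. However, the energy argument no longer applies, and the footnote to their state equations leaves the energy of the asymmetric model as an open problem.

We therefore ask: which heads still have an energy once the hidden state is kept, and what can the other heads do?

One might expect a gradual answer, in which nearly tied heads can oscillate but keep some constraint on their long-term behavior. We show that the answer is all or nothing. For example, take the identity as score matrix and $I+\varepsilon(e_1e_2^\top-e_2e_1^\top)$ as value matrix. At $\varepsilon=0$ this is the standard Hopfield network. For every $\varepsilon\ne0$, suitable stored tokens make it follow any prescribed dynamical system of nearly full dimension.

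Our contributions are the following.

- We construct an energy for the non-adiabatic MCHN for every head with symmetric $M$, including indefinite $M$. We also construct one for the MHA layer when $M$ is symmetric positive semidefinite.
- We prove that every remaining head with $\operatorname{rank}M\ge5$ is universal. No genericity assumption is made, and the hidden time constant can have any positive value.
- We identify heads for which the hidden state is the sole cause of universality. Without it they can only converge or alternate with period two.

## 2 Related Works

Energies for tied modern Hopfield networks appear in [3, 4], and Villatoro [6] studies the damped adiabatic updates in detail. In the adiabatic limit, the untied model is the logit dynamics of a matrix game, for which Hofbauer and Sandholm [7] give Lyapunov functions in the symmetric and dissipative cases. Our energy adds a relative entropy to the free energy, with weights given by the two time constants. Seung et al. [8] used a similar combination for excitatory-inhibitory networks.

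It is classical that asymmetric networks can be chaotic [9]. Recent work constructs dynamical attractors in nonreciprocal memories [10] and rotating states in asymmetric self-attention [11]. These works treat particular families of couplings, whereas we classify all heads of rank at least five.

A frozen attention layer can approximate functions through its prompt, either with specially chosen weights [12] or under a generic rank condition [13]. The construction of Hsu and Lai [13] prescribes keys and values independently. That is impossible for the example above, where the key of a token determines its value. Our theorem covers such heads, and it concerns recurrent dynamics rather than one forward pass.

Universality theorems for other classes of equations are due to Smale [14] and Tao [15]. Our definition follows Turaev's renormalized iterations [16]. Three ingredients of the proof have precedents:

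- Abdelgalil and Georgiou [17] show that compositions of optimal transport maps are dense among diffeomorphisms isotopic to the identity. Lemma D.2 is a Euclidean variant, which we prove directly.
- Cycles on roots of unity were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [18].
- Reducing a flow to a map through kicks and long relaxation is a standard device [19].

## 3 Method: Attention Heads as Dynamical Systems

### 3.1 The Network and the Layer

We use column vectors and write $\sigma$ for the softmax. A *head* is a pair of matrices $A,V\in\mathbb R^{d\times d}$. A token $\xi$ has value $V\xi$, and its score for a query $x$ is $\xi^\top Ax$. In Transformer notation, $A=W_KW_Q^\top/\sqrt{d_k}$ and $V=W_V^\top$. A *context* is any finite list of tokens $\Xi=(\xi_1,\dots,\xi_T)\in\mathbb R^{d\times T}$. It is held fixed during retrieval.

The MCHN of [4, 5], with memory matrices $W_1=V\Xi$ and $W_2=A^\top\Xi$, is

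$$\tau_v\dot x=V\Xi\,\sigma(h)-x,\qquad \tau_h\dot h=\Xi^\top Ax-h. \tag{1}$$

The MHA layer of [5] is its discretization

$$x_{t+1}=\alpha x_t+(1-\alpha)V\Xi\,\sigma(h_t),\qquad h_{t+1}=\alpha'h_t+(1-\alpha')\Xi^\top Ax_{t+1}. \tag{2}$$

The adiabatic limit is $\tau_h=0$, and ordinary attention is $\alpha=\alpha'=0$. Since the softmax ignores constant shifts, the state space is $\mathcal X=\mathbb R^d\times(\mathbb R^T/\mathbb R\mathbf 1)$. We write $\Phi^t$ for the evolution of either system. All forward orbits are bounded.

Put

$$M=AV,\qquad r=\operatorname{rank}M,\qquad G=\Xi^\top M\Xi .$$

A tied head has $A=V^\top$, so its matrix $M$ is symmetric positive semidefinite.

### 3.2 Energy and Universality

An *energy* is a continuous function $\mathcal E:\mathcal X\to\mathbb R$ such that $\mathcal E(\Phi^ts)<\mathcal E(s)$ whenever $t>0$ and $s$ is not an equilibrium. If an energy exists, every orbit approaches the set of equilibria, by LaSalle's principle.

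To describe the opposite behavior, let $B^k=[-1,1]^k$. A *return map* is a $C^1$ map $\Psi:B^k\times B^l\to\mathbb R^{k+l}$ satisfying

$$\iota(\Psi(s))=\Phi^{t(s)}(\iota(s)).$$

For the layer, $\iota$ is an affine bijection onto the state space and $t$ is a constant positive integer. For the network, $\iota$ is an affine bijection onto a hyperplane, $t$ is a positive $C^1$ function, and the flow crosses the hyperplane transversally at departure and arrival.

**Definition 3.1.** A system *realizes* $F:\mathbb R^k\to\mathbb R^k$ *with error* $\delta$ if it has a return map at $C^1$ distance less than $\delta$ from

$$(c,u)\longmapsto(F(c),0).$$

A head is *universal in dimension $k$* if, for every smooth orientation-preserving diffeomorphism $F$ of $\mathbb R^k$ and every $\delta>0$, some context realizes $F$ with error $\delta$.

The same affine chart is used at both ends, so no computation is hidden in an encoder or decoder. Suppose that $F$ maps $B^k$ into its interior and $\delta$ is small. Then the box returns into itself forever. The coordinate $c$ is updated by approximately $F$ at each return, and all other coordinates are strongly contracted.

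## 4 How Hidden States Change Retrieval

### 4.1 Retrieval without Hidden States

We first recall two known restrictions. Short proofs in our notation are in Appendix E.

**Proposition 4.1 ([7, 20]).** Fix any context.

1. If $\tau_h=0$ and $M+M^\top\preceq0$, all orbits of (1) converge to the same point.
2. If $\alpha=\alpha'=0$ and $M$ is symmetric, every limit point of an orbit of (2) has period at most two.

The first statement is complete token uniformity: all queries become equal.

### 4.2 The Dichotomy

**Theorem 4.2.** *Let $(A,V)$ be any head with $r\ge5$.*

1. *Let $\tau_v,\tau_h>0$. If $M$ is symmetric, the network (1) has an energy for every context. Otherwise the head is universal for (1) in dimension $r-2$.*
2. *Let $0\le\alpha<1$ and $0<\alpha'<1$. If $M$ is symmetric positive semidefinite, the layer (2) has an energy for every context. Otherwise the head is universal for (2) in dimension $r$.*

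*Outline.* The complete proof is in Appendices B–D. For the energy of (1), write $x=V\Xi p$ up to a decaying error, where $p$ is a probability vector. The decreasing quantity is

$$E(p,h)=\tau_v\Big(\sum_ap_a\log p_a-\tfrac12p^\top Gp\Big)+\tau_h\,\mathrm{KL}\big(p\,\|\,\sigma(h)\big). \tag{3}$$

For universality, a context can imitate the gradient of any convex function $g$. One retrieval followed by relaxation of the hidden state then applies a map $N\nabla g$, where $N$ is an invertible compression of $M$. Compositions of such maps approximate every orientation-preserving diffeomorphism.

The difficulty is to make one fixed context apply these maps in cyclic order. We show that every head outside the energy class of (2) has arbitrarily long periodic orbits along which the potential can be modified independently at each point. Such an orbit serves as a program counter.

Finally, in (1), any asymmetry supports a two-dimensional oscillator. We let it switch on retrieval in the other coordinates for short pulses. The hidden state holds its value during each pulse, and the limiting pulse-to-pulse map is precisely an MHA layer. This reduces part 1 to part 2.

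### 4.3 Consequences

**Corollary 4.3.** *A head that is universal in dimension $k\ge2$ realizes every smooth map $f:\mathbb R^j\to\mathbb R^j$ with $2j\le k$, with arbitrarily small error. In particular:*

1. *Some context gives a nonconstant periodic orbit, so the alternatives in Theorem 4.2 exclude each other.*
2. *Some context gives a chaotic return map: there are two disjoint compact sets that its orbits visit in every possible infinite order.*

Comparing Theorem 4.2 with Proposition 4.1 isolates the effect of the hidden state.

**Corollary 4.4.** *Let $r\ge5$.*

1. *Suppose $M+M^\top\preceq0$ and $M\ne M^\top$. At $\tau_h=0$ all queries collapse to one point, for every context. At every $\tau_h>0$ the head is universal.*
2. *Suppose $M$ is symmetric with a negative eigenvalue, and $\alpha=0$. At $\alpha'=0$ all limit points have period at most two, for every context. At every $\alpha'\in(0,1)$ the head is universal.*

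The contexts depend on $\tau_h$ or $\alpha'$. Part 1 therefore says that no positive time constant is small enough to justify the adiabatic approximation for all contexts.

The dimension $r$ in Theorem 4.2(2) is optimal when $\alpha=0$. In that case $h_{t+1}=\alpha'h_t+(1-\alpha')G\sigma(h_t)$ is autonomous and contracts modulo the image of $G$. Hence the derivative of an iterate has at most $r$ expanding eigenvalues, and $F=2\,\mathrm{id}$ cannot be realized in a higher dimension.

## 5 Conclusion

One matrix decides whether a head with a hidden state is an associative memory for all contexts. When the energy fails, the context can prescribe the recurrent dynamics almost freely. For the heads of Corollary 4.4, this freedom comes entirely from the hidden state that the adiabatic approximation discards.

## A Limitations

We treat one head, with weights shared across depth, no normalization, and a fixed context. This is the setting of Hopfield retrieval and iterated cross-attention. We do not classify self-attention in which the stored tokens also move.

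The universal contexts are specially designed, and we give no bounds on their length, token norms or return times. Equation (7) below shows that small asymmetry can sustain appreciable motion only with large tokens.

## B Preliminaries

### B.1 Reduced Systems

For an invertible $N\in\mathbb R^{n\times n}$ and a potential $\phi$, consider

$$\tau_v\dot w=N\nabla\phi(y)-w,\qquad\tau_h\dot y=w-y, \tag{4}$$

$$w_{t+1}=\alpha w_t+(1-\alpha)N\nabla\phi(y_t),\qquad y_{t+1}=\alpha'y_t+(1-\alpha')w_{t+1}. \tag{5}$$

Call $N$ *$k$-universal* for (4) or (5) if, for all $F$ and $\delta$ as in Definition 3.1, some $\phi$ realizes $F$ with error $\delta$ and has two further properties:

- The potential $\phi$ is convex on an open convex set. This set contains the compact set of $y$-values visited by the return orbits, and $\phi$ is $C^2$ near those values.
- The return time satisfies $t>1/\delta$ and $|\nabla t|<1$.

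We repeatedly use *persistence*. A return map and its return time change little in $C^1$ when the system changes little in $C^1$ near the return orbits. For maps this is the chain rule. For flows it follows from the variational equation and the implicit function theorem.

### B.2 From Convex Potentials to Contexts

For $\beta>0$ and $Z=(z_1,\dots,z_T)\in\mathbb R^{n\times T}$, put $\phi_{\beta,Z}(y)=\beta^{-1}\log\sum_ae^{\beta\langle z_a,y\rangle}$.

**Lemma B.1.** *Let $\phi$ be convex on an open convex set $\Omega\subset\mathbb R^n$ and $C^2$ near a compact set $\mathcal K\subset\Omega$. Then $\nabla\phi$ is a limit in $C^1(\mathcal K)$ of maps $\nabla\phi_{\beta,Z}$ whose points $z_a$ affinely span $\mathbb R^n$.*

*Proof.* Take a compact convex neighborhood $\Omega'\subset\Omega$ of $\mathcal K$. After mollifying and adding a small multiple of $|y|^2$, we may assume that $\phi$ is smooth and strongly convex near $\Omega'$. Let

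$$I_\beta(y)=\int_{\Omega'}\exp\big(\beta[\phi(s)+\langle\nabla\phi(s),y-s\rangle]\big)\,ds .$$

The gradient of $\beta^{-1}\log I_\beta$ is the mean of $\nabla\phi(s)$, and its Hessian is $\beta$ times the covariance. Both are taken under the density on $\Omega'$ proportional to $e^{-\beta D(y,s)}$, where

$$D(y,s)=\phi(y)-\phi(s)-\langle\nabla\phi(s),y-s\rangle\ge c|y-s|^2,\qquad c>0.$$

Substitute $s=y+v/\sqrt\beta$ and write $H=\nabla^2\phi(y)$. As $\beta\to\infty$,

$$\beta D\to\tfrac12v^\top Hv,\qquad\sqrt\beta\,(\nabla\phi(s)-\nabla\phi(y))\to Hv,$$

uniformly for $y\in\mathcal K$ and bounded $v$. The first expression is at least $c|v|^2$ and the second is $O(|v|)$. By dominated convergence, the gradient tends to $\nabla\phi(y)$ and the Hessian to $HH^{-1}H=H$, uniformly on $\mathcal K$.

Fix a large $\beta$. Riemann sums approximate $I_\beta$ in $C^2(\mathcal K)$ by sums $\sum_ac_ae^{\beta\langle z_a,y\rangle}$, and we may take the $c_a$ positive and rational. Clearing denominators changes the logarithm by a constant. Integer coefficients are then obtained by repeating points. The resulting Hessian is positive definite on $\mathcal K$, so the points affinely span. ∎

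**Lemma B.2.** *Suppose $N=U^\top MU$ is invertible for some $U\in\mathbb R^{d\times n}$. If $N$ is $k$-universal for (4), the head is universal in dimension $k$ for (1). The same holds for (5) and (2).*

*Proof.* By Lemma B.1 and persistence, we may take $\phi=\phi_{\beta,Z}$. Choose $\Xi=\sqrt\beta\,UZ$ and set

$$x=\sqrt\beta\,VUN^{-1}w,\qquad h=\beta Z^\top y.$$

This is an injective linear map into $\mathcal X$, because $U^\top AVU$ is invertible and the $z_a$ affinely span. Moreover,

$$\Xi^\top Ax=\beta Z^\top w,\qquad V\Xi\,\sigma(h)=\sqrt\beta\,VU\nabla\phi(y).$$

So its image $\mathcal Y$ is invariant and carries exactly the reduced system.

For arbitrary $(x,h)$ we have $V\Xi\sigma(h)\in\operatorname{im}VU$ and $\Xi^\top Ax\in\operatorname{im}Z^\top$. The dynamics on $\mathcal X/\mathcal Y$ is therefore linear and diagonal, say $v\mapsto\Lambda_tv$. The entries of $\Lambda_t$ are $e^{-t/\tau_v}$ and $e^{-t/\tau_h}$ for (1), and $\alpha^t$ and $\alpha'^t$ for (2).

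Extend the chart of the reduced return map $\Psi$ by coordinates $\varrho v$ on a complement of $\mathcal Y$. As $\varrho\to0$, the full return map tends in $C^1$ to $(s,v)\mapsto(\Psi(s),\Lambda_{t(s)}v)$. Its last component tends to zero in $C^1$ with $\delta$, since $t>1/\delta$ and $|\nabla t|<1$. ∎

### B.3 Linear Algebra

**Lemma B.3.** *If $M$ is nonsymmetric, there is $U\in\mathbb R^{d\times r}$ such that $U^\top MU$ is invertible and nonsymmetric, provided $r\ge2$. If $M$ is symmetric with a negative eigenvalue, there is such a $U$ with $U^\top MU$ invertible, symmetric and not positive definite.*

*Proof.* Write $M=BC^\top$ with $B,C\in\mathbb R^{d\times r}$ of rank $r$. Then $\det(U^\top MU)=\det(U^\top B)\det(C^\top U)$ is a nonzero polynomial in $U$. In the first case, so is the $(1,2)$ entry of $U^\top(M-M^\top)U$. Choose $U$ where neither vanishes. In the second case use the eigenvectors with nonzero eigenvalues. ∎

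We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma B.4.** *If $N\in\mathbb R^{n\times n}$ is invertible and nonsymmetric and $n\ge3$, there is $P\in\mathbb R^{n\times2}$ such that $P^\top NP$ is multiplication by $e^{i\vartheta}$, with $0<\vartheta<\pi$.*

*Proof.* Let $S$ and $K\ne0$ be the symmetric and skew parts of $N$.

Suppose $S$ has two nonzero eigenvalues of the same sign. The planes on which $S$ is definite form a nonempty open set, so $K$ is nonzero on one of them.

Otherwise $u^\top Su$ is a product of two linear forms, and the form $S$ vanishes on a hyperplane. The form $N$ has rank at least $n-2\ge1$ on that hyperplane. Hence the hyperplane contains a plane on which $S=0$ and $K\ne0$.

In either case, a suitable basis of the plane turns the form into multiplication by $s+i\kappa$, with $s\in\{0,\pm1\}$ and $\kappa\ne0$. Exchange the basis vectors if $\kappa<0$, and rescale. ∎

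## C Proof of Theorem: Existence of the Energy

Let $\Delta$ be the probability simplex, $\Gamma(p)=\sum_ap_a\log p_a$, and $J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$.

### C.1 The Network

Along an orbit of (1), let $\tau_v\dot p=\sigma(h)-p$, starting from any point of $\Delta$. Then $p$ lies in the interior of $\Delta$ for $t>0$. The error $e=x-V\Xi p$ satisfies

$$\tau_v\dot e=-e,\qquad\tau_h\dot h=Gp+\Xi^\top Ae-h.$$

Write $K=(G-G^\top)/2$ and $\sigma=\sigma(h)$. Differentiate (3), using $\langle\mathbf 1,\dot p\rangle=0$ and $\sigma-p=\tau_v\dot p$:

$$
\begin{aligned}
\dot E&=\tau_v\langle\log p-(G-K)p,\dot p\rangle+\tau_h\langle\log p-h,\dot p\rangle+\tau_h\langle\sigma-p,\dot h\rangle\\
&=(\tau_v+\tau_h)\langle\log p-h,\dot p\rangle+\langle\sigma-p,\,Kp+\Xi^\top Ae\rangle\\
&=-(1+\tau_h/\tau_v)\,J(p,\sigma)+\langle\sigma-p,\,Kp+\Xi^\top Ae\rangle .
\end{aligned}\tag{6}
$$

Suppose $M$ is symmetric, so that $K=0$. The last term is at most a constant times $|e|$. For large $C$ we therefore have

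$$\frac d{dt}\big(E+C|e|\big)\le-J(p,\sigma)-|e|.$$

If the right side vanishes on an interval, then $e=0$ and $p=\sigma(h)$ there. Hence $p$, $x$ and $h$ modulo $\mathbf 1$ are constant, and the orbit is an equilibrium. Define

$$\mathcal E(x,h)=\min_{p\in\Delta}\big[E(p,h)+C|x-V\Xi p|\big].$$

This function is continuous. Starting $p$ at a minimizer shows that it is an energy. ∎

For a general head, (6) is an energy balance in which $K$ supplies work. The function $E$ is bounded along each orbit, and Pinsker's inequality gives $J\ge\|\sigma-p\|_1^2$. Averaging (6) and applying Cauchy–Schwarz yields

$$\limsup_{t\to\infty}\Big(\frac1t\int_0^t\|\sigma-p\|_1^2\Big)^{1/2}\le\frac{\tau_v}{\tau_v+\tau_h}\max_{a,b}|K_{ab}|. \tag{7}$$

### C.2 The Layer

Let $M$ be symmetric positive semidefinite, and write $G=Y^\top Y$. A superscript $+$ denotes the next step. Introduce $p\in\Delta$ and $z\in\mathbb R^T$ with

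$$p^+=\alpha p+(1-\alpha)\sigma(h),\qquad z^+=\alpha'z+(1-\alpha')Yp^+.$$

The errors $e=x-V\Xi p$ and $f=h-Y^\top z$ (modulo $\mathbf 1$) satisfy

$$e^+=\alpha e,\qquad f^+=\alpha'f+(1-\alpha')\Xi^\top Ae^+.$$

This linear map has spectral radius less than one, so it strictly contracts some norm $\|\cdot\|$.

Let $E'(p,z)=\Gamma(p)-\langle Yp,z\rangle+\frac12|z|^2$. The vector $\sigma(h)$ minimizes the strictly convex function $E'(\cdot,z)-\langle\cdot,f\rangle$ on $\Delta$. The vector $Yp^+$ minimizes $E'(p^+,\cdot)$. Each update moves toward its minimizer, so

$$E'(p^+,z^+)\le E'(p^+,z)\le E'(p,z)+\langle p^+-p,f\rangle .$$

At least one inequality is strict unless $(p^+,z^+)=(p,z)$. The last term is $O(\|(e,f)\|)$. For large $C$, the sum $E'+C\|(e,f)\|$ therefore decreases strictly unless $(e,f)=0$ and $(p,z)$ is fixed. In that case $(x,h)$ is fixed.

The minimum of this sum over $(p,z)$ is attained and is Lipschitz in $(x,h)$. As in C.1, it is an energy. ∎

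## D Proof of Theorem: Universality

In D.1–D.4, fix $0\le\alpha<1$, $0<\alpha'<1$ and an invertible $N\in\mathbb R^{n\times n}$. We first allow the potential in (5) to change from step to step, and then remove this freedom.

### D.1 A Single Retrieval

Put $\gamma_q=(1-\alpha)(1-\alpha')\sum_{i=0}^{q-1}\alpha^i\alpha'^{\,q-1-i}$, which is positive.

**Lemma D.1.** *There are linear coordinates $(c,u)$ on $\mathbb R^n\times\mathbb R^n$ with the following property. For any smooth $g$, apply one step of (5) with potential $g/\gamma_q$, followed by $q-1$ steps with potential $0$. As $q\to\infty$, this map tends in $C^1_{\rm loc}$ to $(c,u)\mapsto(N\nabla g(c),0)$.*

*Proof.* Let $\Lambda$ be the linear step with potential $0$. Its eigenvalues are $\alpha$ and $\alpha'$, so $\Lambda^q\to0$. The map in question is

$$(w,y)\mapsto\Lambda^q(w,y)+\big(\rho_qN\nabla g(y),\,N\nabla g(y)\big),\qquad\rho_q=(1-\alpha)\alpha^{q-1}/\gamma_q .$$

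If $\alpha=0$, then $\rho_q=0$ for $q\ge2$. Otherwise $1/\rho_q=(1-\alpha')\sum_{j<q}(\alpha'/\alpha)^j$ is increasing. In both cases $\rho_q$ has a finite limit $\rho_\infty$. Take $c=y$ and $u=w-\rho_\infty y$. ∎

### D.2 Many Retrievals

**Lemma D.2 (cf. [17]).** *Every smooth orientation-preserving diffeomorphism $F$ of $\mathbb R^n$ is a $C^1_{\rm loc}$ limit of finite compositions of maps $N\nabla g$, with each $g$ smooth and convex.*

*Proof.* The set $\mathcal S$ of such limits is a closed semigroup.

We first remove $N$. Write $N=O\Sigma$, with $O$ orthogonal and $\Sigma$ symmetric positive definite. Taking $g=\frac12y^\top\Sigma^{-1}y$ gives $O\in\mathcal S$. Since $O^{-1}$ is a limit of positive powers of $O$, it also lies in $\mathcal S$. Thus $\Sigma\nabla g\in\mathcal S$ for every smooth convex $g$. Taking $g=\frac12y^\top\Sigma^{-2}y$ gives $\Sigma^{-1}\in\mathcal S$. Hence $\mathcal S$ contains all gradients of smooth convex functions.

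Let $D$ be symmetric positive definite, and let $\psi$ be smooth with bounded Hessian. For small $\varepsilon$, all three factors in

$$D\circ\big(\mathrm{id}+\varepsilon\nabla(\psi\circ D)\big)\circ D^{-1}=\mathrm{id}+\varepsilon D^2\nabla\psi \tag{8}$$

are gradients of convex functions. So this map lies in $\mathcal S$.

Now let $X$ be a smooth vector field with compact support. Let $\psi_j$ be the integral of $X_j$ in the $j$-th variable from $0$ to $y_j$. All its derivatives are bounded, and

$$X=\sum_j(I+e_je_j^\top)\nabla\psi_j+\nabla\Big(-\sum_j\psi_j\Big).$$

Composing $n+1$ maps of the form (8) gives an element of $\mathcal S$ equal to $\mathrm{id}+\varepsilon X+O(\varepsilon^2)$ in the uniform $C^1$ norm. Euler's method converges for a differential equation together with its variational equation. Therefore $\mathcal S$ contains the time-one map of every smooth, compactly supported, time-dependent vector field.

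Finally, restrict $F$ to a closed ball centered at $0$. The embeddings $y\mapsto sF(0)+(F(sy)-F(0))/s$, for $0<s\le1$, join $F$ to $DF(0)$. A path in $GL_n^+$ joins $DF(0)$ to the identity. By the isotopy extension theorem [21, Chapter 8], an isotopy of a compact submanifold of $\mathbb R^n$ extends to a compactly supported isotopy of $\mathbb R^n$. So on each ball $F$ agrees with one of these time-one maps. ∎

### D.3 Long Periodic Orbits

**Lemma D.3.** *Suppose $n\ge3$ and $N$ is not symmetric positive definite. For arbitrarily large $m$ there are $m$-periodic sequences of states $(\bar w_t,\bar y_t)$ and affine functions $\ell_t$ such that (5) holds with $\nabla\ell_t$ in place of $\nabla\phi(y_t)$, and*

$$\ell_t(\bar y_t)>\ell_{t'}(\bar y_t)\qquad\text{whenever }t'\not\equiv t\pmod m. \tag{9}$$

*Proof.* Any periodic sequence of inputs $\nabla\ell_t$ produces a unique periodic solution of the stable linear recursion (5). In a scalar component, replacing $N\nabla\phi(y_t)$ by $e^{i\omega t}$ produces $y_t=e^{i\omega t}/Q(\omega)$, where

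$$Q(\omega)=\frac{e^{i\omega}(1-\alpha e^{-i\omega})(1-\alpha'e^{-i\omega})}{(1-\alpha)(1-\alpha')}.$$

Its continuous argument $\Theta$ satisfies $\Theta(0)=0$, $\Theta(\pi)=\pi$ and

$$\Theta'(\omega)=\frac12\left(\frac{1-\alpha^2}{1-2\alpha\cos\omega+\alpha^2}+\frac{1-\alpha'^2}{1-2\alpha'\cos\omega+\alpha'^2}\right).$$

Because $\alpha'>0$, the function $\Theta$ is increasing and strictly concave on $[0,\pi]$.

*Choice of frequency.* Fix $\vartheta\in(0,\pi]$, and let $\omega_*=2\pi\rho$ solve $\Theta(\omega_*)=\vartheta$. Strict concavity gives $\omega_*\Theta'(\omega_*)<\vartheta\le\pi$.

There are reduced fractions $j/m$ with $m$ arbitrarily large and $|j/m-\rho|\le\rho/m$. For irrational $\rho$ this follows from Dirichlet's theorem. For $\rho=j_*/m_*$ in lowest terms, solve $j_*m-jm_*=1$. With $\omega=2\pi j/m$ and $m$ large, the phase error $\zeta=\vartheta-\Theta(\omega)$ satisfies

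$$|\zeta|\le\big(\Theta'(\omega_*)+o(1)\big)\frac{\omega_*}m<\frac\pi m. \tag{10}$$

*Nonsymmetric $N$.* Take $P$ and $\vartheta$ from Lemma B.4, and put $\ell_t(y)=\langle Pe^{i\omega t},y\rangle$. The periodic solution has $P^\top\bar y_t=e^{i(\omega t+\zeta)}/|Q(\omega)|$. Hence

$$\ell_{t'}(\bar y_t)=\cos\big(\omega(t-t')+\zeta\big)/|Q(\omega)|.$$

Since $j$ and $m$ are coprime, (10) implies (9).

*Symmetric $N$.* Choose $e$ with $e^\top Ne=-1$, and take $\vartheta=\pi$. By (10) there is $\theta$ such that both $\theta$ and $\theta+\zeta$ lie in $(0,\pi/m)$. The inputs $a_te$, with $a_t=\cos(\omega t+\theta)$, produce

$$b_t:=\langle e,\bar y_t\rangle=\cos(\omega t+\theta+\zeta)/|Q(\omega)|.$$

The $m$ numbers $\cos(\omega t+s)$ are distinct unless $s\in(\pi/m)\mathbb Z$. Their order is therefore constant for $0<s<\pi/m$, and the $a_t$ and $b_t$ are in the same strict order. Choose a strictly convex $C^1$ function $f$ on $\mathbb R$ with $f'(b_t)=a_t$. Its tangent lines give functions $\ell_t(y)=f(b_t)+a_t(\langle e,y\rangle-b_t)$ that satisfy (9). ∎

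### D.4 The MHA Layer

**Proposition D.4.** *If $n\ge3$ and $N$ is invertible but not symmetric positive definite, then $N$ is $n$-universal for (5).*

*Proof.* Fix $F$ and $\delta$. By Lemma D.2, approximate $F$ on $B^n$ by a composition of $L$ maps $N\nabla g$. Take a large $m$ from Lemma D.3, and write $m=q_1+\dots+q_L$ with each $q_i\ge\lfloor m/L\rfloor$.

Apply Lemma D.1 to each factor. We obtain smooth convex potentials $g_0,\dots,g_{m-1}$, most of them zero. For large $m$, the composition $\Psi$ of the corresponding steps is within $\delta$ of $(F(c),0)$ in $C^1(B^n\times B^n)$.

It remains to place these potentials in one convex function. Let $R$ exceed all values of $|y|$ that occur in this composition. Replace each $g_t$ by the supremum of its tangent planes at points of the ball of radius $R$. The new function is convex and globally Lipschitz, and it is unchanged on the ball. Define

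$$\phi(y)=\max_{0\le t<m}\Big[\ell_t(y)+\varepsilon^2g_t\Big(\frac{y-\bar y_t}\varepsilon\Big)\Big].$$

This function is convex. The terms containing $g_t$ are $O(\varepsilon)$ on bounded sets. By (9), for small $\varepsilon$ the $t$-th term is the unique maximum on $|y-\bar y_t|<R\varepsilon$. There $\phi$ is smooth, and

$$\nabla\phi(\bar y_t+\varepsilon\tilde y)=\nabla\ell_t+\varepsilon\nabla g_t(\tilde y).$$

Consequently the deviation from the periodic orbit, divided by $\varepsilon$, follows exactly the steps with potentials $g_0,\dots,g_{m-1}$. After $m$ steps the periodic orbit is back at its starting point. Hence $\Psi$ is a return map of (5), with constant return time $m$ as large as we wish. ∎

Together with Lemmas B.2 and B.3, this proves the universality in Theorem 4.2(2).

### D.5 The Continuous Network

Let $M$ be nonsymmetric with $r\ge5$. Take $N=U^\top MU$ from Lemma B.3, and $P,\vartheta$ from Lemma B.4.

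**Step 1: an oscillator.** Consider (4) on $\mathbb C$ with matrix $\nu=e^{i\vartheta}$. Eliminating $w$ gives

$$a\ddot y+b\dot y+y=\nu\nabla\phi_0(y),\qquad a=\tau_v\tau_h,\quad b=\tau_v+\tau_h .$$

As $\omega$ runs over $(0,\infty)$, the argument of $1-a\omega^2+ib\omega$ runs over $(0,\pi)$. Choose $\omega,\mu>0$ with $1-a\omega^2+ib\omega=\mu\nu$, and put

$$\phi_0(y)=\frac\mu2|y|^2-\frac{\varepsilon_0}4(|y|^2-1)^2 .$$

For small $\varepsilon_0>0$ this is strongly convex on $|y|\le2$, and $y=e^{i\omega t}$ is a solution. Substituting $y=e^{i\omega t}(1+z)$ and linearizing gives

$$a\ddot z+\kappa\dot z=-\varepsilon_0\nu(z+\bar z),\qquad\kappa=b+2ia\omega .$$

The characteristic polynomial is

$$\lambda\Big[\lambda(a\lambda+\kappa)(a\lambda+\bar\kappa)+2\varepsilon_0\big(a\lambda\operatorname{Re}\nu+\operatorname{Re}(\nu\bar\kappa)\big)\Big].$$

Two roots of the bracket are near $-\kappa/a$ and $-\bar\kappa/a$. The third is $-2\varepsilon_0\operatorname{Re}(\nu\bar\kappa)/|\kappa|^2+O(\varepsilon_0^2)$. Since $\mu\operatorname{Re}(\nu\bar\kappa)=b(1+a\omega^2)>0$, all three have negative real part for small $\varepsilon_0$.

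Fix such an $\varepsilon_0$. The cycle is hyperbolic and attracting, so it persists when $\nu$ is replaced by any nearby real $2\times2$ matrix.

**Step 2: splitting off the oscillator.** The map $W\mapsto(NW)^\perp$ is a homeomorphism from planes to subspaces of dimension $r-2$. The subspaces of that dimension on which the form $N$ is symmetric are nowhere dense. Perturb $P$ slightly so that $N$ is nonsymmetric on $(N\operatorname{im}P)^\perp$, and let $P_1$ be a basis matrix of this subspace.

The matrix $(P,P_1)$ is invertible because $P^\top NP$ is. Replacing $U$ by $U(P,P_1)$, we may assume

$$N=\begin{pmatrix}N_0&*\\0&N_1\end{pmatrix},$$

where $N_0$ is close to $\nu$ and $N_1$ is invertible, nonsymmetric and of size $r-2\ge3$.

Let $\bar y_0(t)$ be the cycle for $N_0$, and let $t_0$ be its period. It is an embedded curve in $0<|y|<2$ whose argument has positive derivative. Choose the time origin so that $\bar y_0(0)$ is real and positive.

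**Step 3: pulses produce the MHA layer.** Let $g$ be smooth with bounded Hessian. Consider on $\mathbb R^{r-2}\times\mathbb R^{r-2}$ the forced system

$$\tau_v\dot w=\chi_\varepsilon(t)N_1\nabla g(y)-w,\qquad\tau_h\dot y=w-y. \tag{11}$$

Here $\chi_\varepsilon$ has period $t_0$ and equals $\varepsilon+\tau_v\varepsilon^{-1}\varphi(t/\varepsilon)$ on $[0,t_0]$. The function $\varphi\ge0$ is smooth, is supported in $(0,1)$, and has integral one.

In the time variable $s=t/\varepsilon\in[0,1]$, the equations read

$$\frac{dw}{ds}=\varphi(s)N_1\nabla g(y)+O(\varepsilon),\qquad\frac{dy}{ds}=\frac\varepsilon{\tau_h}(w-y).$$

Thus, because $\tau_h>0$, the pulse tends in $C^1_{\rm loc}$ to the map $(w,y)\mapsto(w+N_1\nabla g(y),y)$. The rest of the period tends to the linear map $(w,y)\mapsto(\alpha w,\alpha'y+\gamma w)$, where

$$\alpha=e^{-t_0/\tau_v},\qquad\alpha'=e^{-t_0/\tau_h},\qquad\gamma=\frac1{\tau_h}\int_0^{t_0}e^{-(t_0-s)/\tau_h-s/\tau_v}\,ds>0 .$$

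In the variable $\hat w=\gamma w/(\alpha(1-\alpha'))$, the limiting period map is

$$\hat w^+=\alpha\hat w+\frac\gamma{1-\alpha'}N_1\nabla g(y),\qquad y^+=\alpha'y+(1-\alpha')\hat w^+ .$$

This is (5), with a positive multiple of $g$ as potential.

Fix $F$ on $\mathbb R^{r-2}$ and $\delta>0$. By Proposition D.4, there are an arbitrarily large $m$ and a potential $g$ for which the $m$-th iterate realizes $F$ with error $\delta$. By Lemma B.1 and persistence, we may take $g$ of the form $\phi_{\beta,Z}$ plus a small positive multiple of $|y|^2$. It is then smooth and strongly convex, with bounded Hessian. Fix $\varepsilon$ so small that the time-$mt_0$ map of (11) also realizes $F$ with error $\delta$.

**Step 4: the oscillator supplies the pulses.** Since $\bar y_0$ is embedded, there is a smooth positive function $\chi$ on $\mathbb R^2$ with $\chi(\bar y_0(t))=\chi_\varepsilon(t)$. Define

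$$\phi(y_0,y_1)=\phi_0(y_0)+\eta^2\chi(y_0)\,g(y_1/\eta).$$

With $(w_1,y_1)=\eta(w,y)$, system (4) becomes

$$
\begin{aligned}
\tau_v\dot w_0&=N_0\nabla\phi_0(y_0)-w_0+O(\eta),&\qquad\tau_h\dot y_0&=w_0-y_0,\\
\tau_v\dot w&=\chi(y_0)N_1\nabla g(y)-w,&\qquad\tau_h\dot y&=w-y,
\end{aligned}
$$

where the error is $O(\eta)$ in $C^1_{\rm loc}$.

First set $\eta=0$ and use the hyperplane $\operatorname{Im}y_0=0$. Let $v\in\mathbb R^3$ be affine coordinates on the oscillator's part of this hyperplane, centered at the cycle. Let $\Pi$ be the oscillator's Poincaré map. It does not depend on $m$, and $D\Pi(0)$ has spectral radius less than one. We may therefore assume that $m$ was chosen with $\|D\Pi(0)^m\|<\delta$ and $mt_0>1/\delta$.

At $v=0$, the variables $(w,y)$ solve (11). Write $v=\varrho\tilde v$ and let $\varrho\to0$. The map for $m$ revolutions tends in $C^1$ to the product of $D\Pi(0)^m$ and the time-$mt_0$ map of (11). Its return time tends in $C^1$ to $mt_0$. For a small fixed $\varrho$, it therefore realizes $F$ with error $O(\delta)$. By persistence the same holds for small $\eta>0$.

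It remains to check convexity. Take $R$ larger than all values of $|y|$ on these return orbits. On the convex set $\{|y_0|<2\}\times\{|y_1|<R\eta\}$,

$$\nabla^2\phi=\begin{pmatrix}\nabla^2\phi_0+O(\eta^2)&O(\eta)\\O(\eta)&\chi\nabla^2g\end{pmatrix},$$

which is positive definite for small $\eta$.

Thus $N$ is $(r-2)$-universal for (4). Lemma B.2 gives the universality in Theorem 4.2(1), and the proof of the theorem is complete. ∎

## E Remaining Proofs

**Proof of Proposition 4.1.** For part 1, $h=\Xi^\top Ax$ satisfies $\tau_v\dot h=G\sigma(h)-h$. Brouwer's theorem gives $p_*\in\Delta$ with $p_*=\sigma(Gp_*)$. For $D=\mathrm{KL}(p_*\|\sigma(h))$ we have

$$\tau_v\dot D=\langle\sigma-p_*,G(\sigma-p_*)\rangle-J(\sigma,p_*)\le-D.$$

Hence $\sigma(h)\to p_*$ and $x\to V\Xi p_*$.

For part 2, $p_t=\sigma(h_t)$ satisfies $p_{t+1}=\sigma(Gp_t)$. The bounded sequence $E_t=\Gamma(p_t)+\Gamma(p_{t+1})-p_t^\top Gp_{t+1}$ obeys

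$$E_t-E_{t+1}=\mathrm{KL}(p_t\|p_{t+2}).$$

So $p_{t+2}-p_t\to0$, and every limit point is fixed by the second iterate. ∎

**Proof of Corollary 4.3.** On $\mathbb R^j\times\mathbb R^j\times\mathbb R^{k-2j}$, the map

$$(c_1,c_2,c_3)\mapsto\big(f(c_1)+\varepsilon c_2,\,-\varepsilon c_1,\,\varepsilon c_3\big)$$

is a diffeomorphism with Jacobian determinant $\varepsilon^k>0$. It tends in $C^1_{\rm loc}$ to $(f(c_1),0,0)$ as $\varepsilon\to0$. This proves the first assertion.

For part 1, take $j=1$ and let $f$ have a hyperbolic attracting two-cycle in $(-1,1)$. The cycle persists for the return map, and it gives a nonconstant periodic orbit of the system.

For part 2, take disjoint closed intervals $I_0,I_1\subset(-\frac12,\frac12)$. Choose a smooth $f$ with $|f|\le\frac34$ that takes the values $-\frac34$ and $\frac34$ at the two ends of each interval. For small error, the return map sends the box into itself.

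Call a path in the box *crossing* if its $c$-coordinate covers $[-\frac12,\frac12]$. For each $i$, a crossing path has a closed subpath in $I_i\times B^l$ whose image is again crossing. Given any binary sequence, iterate this choice. The nested subpaths have a common point, and its orbit visits $I_0\times B^l$ and $I_1\times B^l$ in the prescribed order. ∎
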